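# Short Proofs of the Hyper-Markov Property and of Local Triangular Completion for Non-decomposable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Roverato (2002) showed that, if a graph *G* is collapsible onto a vertex set *B*, then the Schur complement on *B* of a *G*-Wishart matrix follows the corresponding law for the induced subgraph and is independent of the rows outside *B*. His proof passes through a non-linear parameterization by incomplete triangular matrices. We prove the result, for every graph and every such *B*, by observing that once the other rows are fixed the Schur complement is a translate of the *B*-block within a linear space. No Jacobian or matrix completion is needed. The strong hyper-Markov property of the hyper inverse Wishart distribution and the factorization of its density follow. We also obtain from one block multiplication his theorem that, for vertices numbered along a perfect sequence of prime components, triangular completion can be carried out separately on each component.

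Key words: Cholesky decomposition, collapsibility, *G*-Wishart distribution, hyper inverse Wishart distribution, prime component, Schur complement

## 1. Introduction

Conjugate inference in a decomposable Gaussian graphical model can be carried out clique by clique, because the hyper inverse Wishart prior is strong hyper-Markov (Dawid & Lauritzen, 1993). Roverato (2002) extended the prior and this property to arbitrary graphs, with prime components in place of cliques.

That paper designates two statements as main results. Its lemma 1 gives the law of a Schur complement of the concentration matrix, and its independence of the other rows, when the graph is collapsible onto the retained vertices. Its theorem 1 says that, in a suitable vertex ordering, the Cholesky factor can be completed locally on the prime components. The proof of the first transforms the density to the free entries of the Cholesky factor, factorizes it there and transforms back. The proof of the second uses a decomposable cover of the graph and a theorem of Wermuth (1980). Both rest on a proposition about row-blocks of the completed factor, which in turn invokes the parametric collapsibility results of Wermuth (1989).

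More direct arguments are known in special cases. For the complete graph, substituting the Schur complement into the density is the textbook method (Muirhead, 1982, th. 3.2.10). When the retained set is a clique, the conditional law of its block is a shifted Wishart (see Lenkoski, 2013, eq. (1)). This fact underlies the Gibbs sampler of Piccioni (2000), who studied such independences for conjugate priors in exponential families. Closest to the present work, Tjelmeland & Kvaløy (2025, sections 4.2 and 4.3) state the clique case and carry out the substitution for the removal from a decomposable graph of one vertex with complete boundary. On the algebraic side, it is classical that collapsibility preserves the zeros of the concentration matrix (Wermuth, 1989; Frydenberg, 1990), and that complete separators confine the fill-in of Gaussian elimination (Tarjan, 1985).

We claim none of these ideas, and the results below are Roverato's. Our contribution is to show that elementary block elimination proves both of his main results in full generality, in a few lines each and independently of one another. The point is that collapsibility makes the Schur complement a translation of the very space on which the conditional density is defined. The facts about zeros that we need are proved where they are used.

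Section 2 fixes the notation and section 3 defines the distributions. The distributional result and its consequences are proved in section 4, and the completion theorem in section 5. Section 6 compares the proofs with the earlier ones. The appendix derives the hyper inverse Wishart density, which is needed for neither theorem.

## 2. Notation

### 2.1. Graphs and partitioned matrices

Let $G$ be an undirected graph on a set $V$ of $p$ vertices, and let $G_B$ be the subgraph induced by $B\subseteq V$. The boundary $\mathrm{bd}(A)$ consists of the vertices outside $A$ that have a neighbour in $A$. The graph is *collapsible* onto $B$ if each connected component of $G_{V\setminus B}$ has a complete boundary in $G$.

We write $M(G)$ for the linear space of symmetric $V\times V$ matrices that vanish at all pairs of distinct non-adjacent vertices, and $M^+(G)$ for its positive definite members. The *free positions* are the diagonal and the edges. Densities on $M(G)$ refer to Lebesgue measure on the entries in these positions. We use repeatedly that $M(G)$ imposes no constraint on a block $S\times S$ with $S$ complete.

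Submatrices are taken before inversion or transposition. Let $(A,B)$ be a partition of $V$, and let $K=\{\kappa_{rs}\}$ be symmetric with $K_{AA}$ positive definite. Put

$$
C=K_{BA}K_{AA}^{-1}K_{AB},\qquad K_{BB|A}=K_{BB}-C,\qquad \Gamma=-K_{AA}^{-1}K_{AB}.
$$

Direct multiplication gives

$$
K=\begin{pmatrix}I&0\\-\Gamma^{\mathrm T}&I\end{pmatrix}
\begin{pmatrix}K_{AA}&0\\0&K_{BB|A}\end{pmatrix}
\begin{pmatrix}I&-\Gamma\\0&I\end{pmatrix}. \tag{1}
$$

Thus $|K|=|K_{AA}|\,|K_{BB|A}|$, and $K$ is positive definite exactly when $K_{BB|A}$ is. In that case, inverting (1) shows that $\Sigma=K^{-1}$ has blocks

$$
\Sigma_{BB}=(K_{BB|A})^{-1},\qquad \Sigma_{AB}=\Gamma\Sigma_{BB},\qquad
\Sigma_{AA}=K_{AA}^{-1}+\Gamma\Sigma_{BB}\Gamma^{\mathrm T}. \tag{2}
$$

In particular, the regression matrix $\Gamma_{A|B}=\Sigma_{AB}\Sigma_{BB}^{-1}$ equals $\Gamma$, and the conditional covariance $\Sigma_{AA|B}=\Sigma_{AA}-\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA}$ equals $K_{AA}^{-1}$.

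### 2.2. Vertex ordering and triangular completion

Given an ordering of $V$, the Cholesky factor of a positive definite $K$ is the unique upper triangular $\Phi=\{\phi_{rs}\}$ with positive diagonal such that $K=\Phi^{\mathrm T}\Phi$. If $A$ precedes $B$, then $\Phi_{BA}=0$, so that

$$
K_{AV}=\Phi_{AA}^{\mathrm T}\Phi_{AV},\qquad
K_{BB}=\Phi_{AB}^{\mathrm T}\Phi_{AB}+\Phi_{BB}^{\mathrm T}\Phi_{BB}. \tag{3}
$$

Suppose that an upper triangular matrix is specified only in the free positions, with positive diagonal. Its *T-completion* with respect to $G$ is the upper triangular $\Phi$ that has these entries and satisfies $\Phi^{\mathrm T}\Phi\in M^+(G)$. There is exactly one such $\Phi$: for non-adjacent $r<s$ the requirement reads $\phi_{rr}\phi_{rs}=-\sum_{i<r}\phi_{ir}\phi_{is}$, which determines the missing entries row by row.

The prime components of $G$ are the maximal vertex sets whose induced subgraphs have no complete separator. For an ordering $P_1,\dots,P_k$ of them, set $H_0=\emptyset$ and

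$$
H_j=P_1\cup\dots\cup P_j,\qquad R_j=P_j\setminus H_{j-1},\qquad S_j=P_j\cap H_{j-1}.
$$

The sequence is *perfect* if each $S_j$, $j\ge2$, is complete and lies in an earlier $P_i$. Every graph has such a sequence (Leimer, 1993). The only property we use is that, for every $j$,

$$
S_j\text{ is complete and no edge joins }R_j\text{ to }H_{j-1}\setminus S_j. \tag{4}
$$

To check the second part, note that every edge lies in a prime component. The first $P_l$ containing an offending edge would have $l>j$. The edge would then lie in $S_l$, and hence in an earlier component, a contradiction.

The vertices are *numbered along* the sequence if they are listed in the order $R_k,R_{k-1},\dots,R_1$, arbitrarily within each set.

## 3. Hyper inverse Wishart distribution

Let $D$ be positive definite. We write $K\sim W_G(\delta,D)$, and call $K$ a $G$-Wishart matrix, if its density on $M(G)$ is

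$$
q_G(K\mid\delta,D)\propto |K|^{(\delta-2)/2}\exp\left\{-\tfrac12\mathrm{tr}(KD)\right\},\qquad K\in M^+(G), \tag{5}
$$

and zero elsewhere. This is the conjugate prior of Diaconis & Ylvisaker (1979) for the concentration matrix. Throughout, $\delta$ is any real number for which (5) is integrable, which includes all $\delta>2$.

Roverato denotes this law by $W_G(\delta+|V|-1,Q)$, with $Q=D^{-1}$. Since $Q_{BB|A}=D_{BB}^{-1}$ by (2), our $W_{G_B}(\delta,D_{BB})$ is his $W_{G_B}(\delta+|B|-1,Q_{BB|A})$.

For $\Sigma=K^{-1}$ and $B\subseteq V$, let $\Sigma^{B}$ denote the entries of $\Sigma$ in the free positions of $G_B$. The hyper inverse Wishart distribution $\mathrm{HIW}_G(\delta,D)$ is the law of $\Sigma^V$ when $K\sim W_G(\delta,D)$. For a complete graph it is the inverse Wishart distribution $\mathrm{IW}(\delta,D)$. Its density $f_G$ is positive and continuous on the open set of possible values of $\Sigma^V$ (see the appendix).

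## 4. Hyper-Markov property for non-decomposable models

We begin with the concentration matrix. The following is lemma 1 of Roverato (2002).

**Theorem 1**

*Let $G$ be any undirected graph, let $K\sim W_G(\delta,D)$, and suppose that $G$ is collapsible onto $B$. With $A=V\setminus B$,*

(i) *$K_{BB|A}\sim W_{G_B}(\delta,D_{BB})$;*

(ii) *$K_{BB|A}$ is independent of $U=(K_{AA},K_{AB})$;*

(iii) *for any ordering in which $A$ precedes $B$, the blocks $(\Phi_{AA},\Phi_{AB})$ and $\Phi_{BB}$ of the Cholesky factor of $K$ are independent.*

*Proof.* We may assume that $A$ and $B$ are non-empty. The matrix $K_{AA}$ is block diagonal over the connected components $A_1,\dots,A_m$ of $G_A$, so

$$
C=\sum_{i=1}^m K_{BA_i}K_{A_iA_i}^{-1}K_{A_iB}.
$$

The $i$th term vanishes outside $\mathrm{bd}(A_i)\times\mathrm{bd}(A_i)$, and $\mathrm{bd}(A_i)$ is complete. Hence $C\in M(G_B)$.

Condition on $U$. The remaining variable is $K_{BB}\in M(G_B)$. Since $C$ is now a fixed element of this space, the map $K_{BB}\mapsto L=K_{BB}-C$ is a translation of $M(G_B)$ and preserves Lebesgue measure. By (1), $K$ is positive definite exactly when $L$ is, and $|K|$ is a constant multiple of $|L|$. By linearity, $\mathrm{tr}(KD)$ and $\mathrm{tr}(LD_{BB})$ differ by a constant. Therefore, by (5), the conditional density of $L=K_{BB|A}$ is proportional to

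$$
|L|^{(\delta-2)/2}\exp\left\{-\tfrac12\mathrm{tr}(LD_{BB})\right\},\qquad L\in M^+(G_B),
$$

and is zero elsewhere. This function is integrable by Fubini's theorem and does not involve $U$, which proves (i) and (ii).

By (3), $\Phi_{AA}$ is the Cholesky factor of $K_{AA}$ and $\Phi_{AB}=(\Phi_{AA}^{\mathrm T})^{-1}K_{AB}$, so both are functions of $U$. It follows that $\Phi_{AB}^{\mathrm T}\Phi_{AB}=C$, so $\Phi_{BB}$ is the Cholesky factor of $L$. Thus (ii) gives (iii). ∎

*Example 1.* Join two chordless four-cycles, 1–2–3–4–1 and 1–2–6–5–1, along their common edge, and take $B=\{1,2,3,4\}$. The set $B$ is incomplete and no single vertex has complete boundary, so the special cases mentioned in the introduction do not apply. Here $C$ is supported on $\{1,2\}\times\{1,2\}$, and theorem 1 yields the $G$-Wishart law of a four-cycle. By contrast, removing vertex 1 from the first cycle alone gives $C_{24}=\kappa_{12}\kappa_{14}/\kappa_{11}$. This is almost surely non-zero although 2 and 4 are not adjacent, so collapsibility cannot be dropped.

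The strong hyper-Markov property (Roverato, 2002, corollaries 1 and 2) is a restatement in terms of $\Sigma$.

**Corollary 1**

*Let $K\sim W_G(\delta,D)$ and $\Sigma=K^{-1}$. If $G$ is collapsible onto $B$ and $A=V\setminus B$, then $\Sigma^B\sim\mathrm{HIW}_{G_B}(\delta,D_{BB})$, and $\Sigma_{BB}$ is independent of $(\Gamma_{A|B},\Sigma_{AA|B})$. In particular, $\Sigma_{BB}\sim\mathrm{IW}(\delta,D_{BB})$ for every complete $B$.*

*Proof.* By (2), $\Sigma_{BB}$ is the inverse of $K_{BB|A}$ and $(\Gamma_{A|B},\Sigma_{AA|B})$ is a function of $U$, so theorem 1 applies. If $B$ is complete, so are all boundaries contained in it, and $G$ is collapsible onto $B$. ∎

The factorization of the density (Roverato, 2002, prop. 2) now follows without any determinant identity.

**Proposition 1**

*For a perfect sequence $P_1,\dots,P_k$ of prime components of $G$,*

$$
f_G(\Sigma^V\mid\delta,D)=
\frac{\prod_{j=1}^k f_{G_{P_j}}(\Sigma^{P_j}\mid\delta,D_{P_jP_j})}
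{\prod_{j=2}^k f_{G_{S_j}}(\Sigma^{S_j}\mid\delta,D_{S_jS_j})},
$$

*where an empty separator contributes the factor one.*

*Proof.* The case $k=1$ is trivial. Otherwise put $A=R_k$, $B=H_{k-1}$, $P=P_k$ and $S=S_k$. By (4), every component of $V\setminus B$, $V\setminus P$ or $V\setminus S$ has its boundary in $S$. By corollary 1, therefore, $\Sigma^B$, $\Sigma^P$ and $\Sigma^S$ have densities $f_{G_B}$, $f_{G_P}$ and $f_{G_S}$.

Let $Y$ collect the entries of $\Sigma^V$ with at least one index in $A$. By (4), $\Sigma^V=(Y,\Sigma^B)$ and $\Sigma^P=(Y,\Sigma^S)$. Moreover $K_{AB}$, and hence $\Gamma$, vanishes outside the columns $S$. So (2) expresses $\Sigma_{AS}$ and $\Sigma_{AA}$, and thus $Y$, as functions of $U$ and $\Sigma^S$.

Since $U$ is independent of $\Sigma^B$, the conditional law of $Y$ given $\Sigma^B$ equals its conditional law given $\Sigma^S$. That is, $f_G/f_{G_B}=f_{G_P}/f_{G_S}$ almost everywhere, and by continuity everywhere on the domain of $f_G$. Induction on $k$, applied to $G_B$, completes the proof. ∎

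## 5. Cholesky decomposition along prime components

We turn to theorem 1 of Roverato (2002). The proof uses only (3) and (4).

**Theorem 2**

*Let the vertices of $G$ be numbered along a perfect sequence $P_1,\dots,P_k$ of prime components, and let $\Phi$ be a T-completion with respect to $G$. For every $j$,*

(i) *the rows $R_j$ of $\Phi$ vanish outside the columns $P_j$;*

(ii) *$\Phi_{P_jP_j}$ is the T-completion, with respect to $G_{P_j}$, of its own free entries.*

*In particular, every unspecified entry that lies in no block $P_j\times P_j$ with $P_j$ incomplete is zero.*

*Proof.* Statement (ii) means that $\Phi_{P_jP_j}^{\mathrm T}\Phi_{P_jP_j}\in M^+(G_{P_j})$. We use induction on $k$, for all sequences that cover $V$ and satisfy (4). The case $k=1$ is trivial. Otherwise put $K=\Phi^{\mathrm T}\Phi$, $A=R_k$, $B=H_{k-1}$, $P=P_k$ and $S=S_k$.

By (4), $K_{AV}$ vanishes outside the columns $P$. Hence so does $\Phi_{AV}=(\Phi_{AA}^{\mathrm T})^{-1}K_{AV}$, which is (i) for $j=k$.

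By (3), the rows $A$ of the symmetric matrix $\Phi_{PP}^{\mathrm T}\Phi_{PP}$ are $\Phi_{AA}^{\mathrm T}\Phi_{AP}=K_{AP}$, so this matrix differs from $K_{PP}$ only on $S\times S$. Since $\Phi_{AB}$ vanishes outside the columns $S$, the matrix $\Phi_{BB}^{\mathrm T}\Phi_{BB}=K_{BB}-\Phi_{AB}^{\mathrm T}\Phi_{AB}$ likewise differs from $K_{BB}$ only on $S\times S$. Both products are positive definite and $S$ is complete, so

$$
\Phi_{PP}^{\mathrm T}\Phi_{PP}\in M^+(G_P),\qquad \Phi_{BB}^{\mathrm T}\Phi_{BB}\in M^+(G_B).
$$

The first relation is (ii) for $j=k$. The second lets us apply the induction hypothesis to $\Phi_{BB}$, which together with $\Phi_{BA}=0$ gives (i) and (ii) for $j<k$.

Finally, a non-zero unspecified entry lies in some $P_j\times P_j$ by (i). Its two indices are not adjacent, so that $P_j$ is incomplete. ∎

## 6. Discussion

The original proof of theorem 1 requires the T-completion map, its locality on row-blocks, its Jacobian for both $G$ and $G_B$, and a splitting of the trace through the Cholesky factor of $D^{-1}$. Here these are replaced by the relation $C\in M(G_B)$ and the translation invariance of Lebesgue measure. The general proof also needs less computation than the direct substitutions used in special cases. Those write out the joint density of all three blocks, whereas after conditioning the factor belonging to $U$ is never formed.

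Theorem 2 no longer depends on a decomposable cover or on the results of Wermuth (1980, 1989). Proposition 1 no longer depends on the factorization of Isserlis determinants in Roverato & Whittaker (1998).

No normalizing constant is evaluated above. In particular, nothing relies on Roverato's empirically motivated conjecture about its dependence on $D$, which Wong *et al.* (2025) disproved for general graphs.

## Appendix

### Density of the hyper inverse Wishart distribution

Let $M_*^+(G)$ be the open set of arrays on the free positions that extend to a positive definite matrix. Each such array has exactly one positive definite extension whose inverse lies in $M^+(G)$ (Grone *et al.*, 1984). Thus $K\mapsto\Sigma^V$ is a smooth bijection from $M^+(G)$ onto $M_*^+(G)$.

Its derivative sends $H\in M(G)$ to the free entries of $-\Sigma H\Sigma$. If these all vanish, then

$$
0=\mathrm{tr}(H\Sigma H\Sigma)=\mathrm{tr}\{(\Sigma^{1/2}H\Sigma^{1/2})^2\},
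$$

so $H=0$. The map is therefore a diffeomorphism.

In coordinates, $-\partial\sigma_{ij}/\partial\kappa_{rs}$ equals $\sigma_{ir}\sigma_{js}+\sigma_{is}\sigma_{jr}$ when $r\ne s$, and half of this when $r=s$. Let $\mathrm{Iss}_G(\Sigma)$ be the Isserlis matrix with entries $\sigma_{ir}\sigma_{js}+\sigma_{is}\sigma_{jr}$, indexed by free positions $(i,j)$ and $(r,s)$. The absolute Jacobian is then $2^{-p}|\mathrm{Iss}_G(\Sigma)|$, as in Roverato & Whittaker (1998), and

$$
f_G(\Sigma^V\mid\delta,D)=2^p\,|\mathrm{Iss}_G(\Sigma)|^{-1}\,q_G(\Sigma^{-1}\mid\delta,D).
$$

This is the density in proposition 1 of Roverato (2002). It is positive and continuous on $M_*^+(G)$, as required in section 4.
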